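# Sparse classifiers of support vector machine type: rates beyond the exponent κ/(2κ−1)

Claude

*Autonomous unpublished manuscript*

We consider binary classification with hinge loss over linear combinations of base functions. For an oracle with $N$ non-zero coefficients and margin parameter $\kappa$, the inequality of Tarigan and van de Geer has estimation error $(N/n)^{\kappa/(2\kappa-1)}$, up to logarithms. We raise the exponent to $\kappa/(2\kappa-2+1/q)$ when the base functions have bounded empirical moments of order $2q$, and to $\kappa/(2\kappa-2)$ when they are bounded. These exponents are minimax. They are attained adaptively, by validating the ℓ₁ penalized estimator against sparse hinge loss minimizers. The ℓ₁ penalized estimator with its usual tuning does not attain them. For bounded base functions and every $\kappa>1$, we also improve the exponent by convex programming alone, using a recentred ℓ₁ penalty.

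*Keywords:* binary classification; hinge loss; margin; minimax rate; oracle inequality; sparsity

## 1. Introduction

Consider a random pair $(X,Y)$ with law $P$, where $X\in\mathcal X$ has law $Q$ and $Y\in\{-1,+1\}$. Put $\eta(x):=P(Y=1|X=x)$. Bayes' rule is $f^*:=\operatorname{sign}(2\eta-1)$, with $\operatorname{sign}0:=1$. We observe $n\ge8$ independent copies of $(X,Y)$, and write $P_n$ and $Q_n$ for the empirical versions of $P$ and $Q$.

The hinge loss of $f:\mathcal X\to\mathbb R$ is $l_f(x,y):=(1-yf(x))_+$. Let
$$R(f):=Pl_f,\qquad R_n(f):=P_nl_f,\qquad \mathcal E(f):=R(f)-R(f^*).$$
The excess risk $\mathcal E(f)$ dominates the excess misclassification probability of $\operatorname{sign}f$ (Zhang 2004).

Given base functions $\psi_1,\dots,\psi_m\in L_2(Q)$, let $f_\alpha:=\sum_k\alpha_k\psi_k$, and let $N(\alpha)$ count the non-zero entries of $\alpha$. Throughout, $\mathcal F$ is a closed set of such functions, containing $0$, with $\|f\|_\infty\le K$ on $\mathcal F$ for some $K\ge1$. Tarigan and van de Geer (2006) study
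$$\hat f^{\,\ell_1}:=\arg\min_{f_\alpha\in\mathcal F}\{R_n(f_\alpha)+\lambda\|\alpha\|_1\},\tag{1}$$
with a data-driven $\lambda$ of order $\sqrt{\log n/n}$. They assume a margin condition with constants $\kappa,\sigma$ and an eigenvalue condition with constant $\rho$ (Conditions A and B below), together with
$$\max_k\|\psi_k\|_{2,Q}\le C_Q,\qquad\max_k\|\psi_k\|_\infty\le\sqrt{n/\log n},\qquad m\le n^D.\tag{2}$$
Their Theorem 2.1 states that, for $0<\delta\le\frac12$ and with probability $1-O(n^{-2})$,
$$\mathcal E(\hat f^{\,\ell_1})\le\epsilon_n:=(1+4\delta)\inf_{f_\alpha\in\mathcal F}\Big\{\mathcal E(f_\alpha)+\delta\Big(\frac{C_0N(\alpha)\log n}{\delta^2\rho^2n}\Big)^{\frac{\kappa}{2\kappa-1}}+\frac{C_0\log n}{n}\Big\}.\tag{3}$$
Here $C_0$ depends on $\sigma$, $K$, $C_Q$, $D$ and the constant in $\lambda$.

We show that the exponent in (3) is the first and worst member of the family
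$$\frac{\kappa}{2\kappa-2+1/q},\qquad 1\le q\le\infty,\tag{4}$$
where $2q$ is the order of the moments of the individual base functions that are under control. Theorems 2.1 and 2.2 give oracle inequalities with these exponents and the same approximation term as (3). They allow $N$ to be almost as large as $n$. For bounded base functions and $\kappa=1$, the estimation error drops from $N\log n/n$ to $\log n/n$. These two theorems involve a search over supports. Theorem 2.3 obtains a smaller gain in the exponent by convex programming.

The gain has a simple source. The margin condition controls an $L_1$ distance. The usual passage to $L_2$ bounds the stochastic error on an $L_1$ ball of radius $r$ by $r^{1/2}\sqrt{N/n}$. We prove that for sparse functions it is at most $r^{1-1/(2q)}\sqrt{N/n}$, up to logarithms. No equivalence of norms on the linear span is assumed. Such an equivalence fails, for example, for the trigonometric and Walsh systems.

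Inequality (3) has been extended to general Lipschitz losses (van de Geer 2008) and to classification with a reject option (Wegkamp 2007). Alquier, Cottet and Lecué (2019) treat general norm penalties and obtain leading constant one under a Bernstein condition. The sparse rates in these papers have exponent $\kappa/(2\kappa-1)$, as do the aggregation rates of Lecué (2007). Peng, Wang and Wu (2016) and Dedieu (2018) estimate the coefficients under quadratic growth of the risk.

The closest result is that of Wegkamp and Yuan (2011). For bounded base functions, they multiply the estimation error by $\|f_\alpha-f^*\|_\infty$, so that it vanishes when Bayes' rule is exactly sparse. This requires $N\lesssim\lambda^{-1/\kappa}$, and hence $N\lesssim n^{1/(2\kappa)}$. Our Theorem 4.2 shows that beyond this range (3) cannot be improved for the estimator (1).

Some related phenomena are also known. Tarigan and van de Geer (2006: Section 3.2.1) record a sharper comparison of $\ell_1$ and $L_1$ norms for complete resolution levels of wavelets. The exponent $\kappa/(2\kappa-2)$ occurs for plug-in rules when $\eta$ is smooth and $Q$ has a density bounded from below (Audibert and Tsybakov 2007). For the Walsh system, Haviv and Regev (2015) show that small balls contain few sparse Boolean functions. Chen and De (2019) recover Fourier-sparse functions from about $N^2$ observations with outliers.

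Our entropy bound follows the scheme used by Dai and Temlyakov (2023) to discretize $L_p$ norms of sparse functions in bounded systems; see also Dai, Kosov and Murasko (2026). That scheme goes back to Maurey's empirical method, to Bourgain, Lindenstrauss and Milman (1989), and to Rudelson and Vershynin (2008). We need a version for unbounded systems and for the loss class, which we prove in full.

Section 2 contains the main theorems, and Section 3 discusses their conditions. Section 4 uses Walsh functions to establish optimality. The proofs are in Sections 5 and 6.

## 2. Probability inequalities for sparse minimum hinge loss estimators

### 2.1. Conditions and main theorems

Let $\nu$ be a measure with $\eta(1-\eta)\,dQ\le d\nu\le dQ$. This covers the three concrete choices of Tarigan and van de Geer (2006): $\eta(1-\eta)Q$, $Q$, and the restriction of $Q$ to $\{0<\eta<1\}$. The next two conditions are theirs.

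**Condition A.** *For some $\sigma>0$ and $\kappa\ge1$, every $f\in\mathcal F$ satisfies $\|f-f^*\|_{1,\nu}\le\sigma\,\mathcal E(f)^{1/\kappa}$.*

**Condition B.** *For some $\rho>0$, every $\alpha\in\mathbb R^m$ satisfies $\|f_\alpha\|_{2,\nu}\ge\rho\|\alpha\|_2$.*

Let $\mathcal J$ be a non-random family of subsets of $\{1,\dots,m\}$. Let $\mathcal F_{\mathcal J}$ consist of those $f_\alpha\in\mathcal F$ for which $\alpha$ is supported in a member of $\mathcal J$, and set
$$\hat f_{\mathcal J}:=\arg\min_{f\in\mathcal F_{\mathcal J}}R_n(f).$$
For $1\le q<\infty$, we measure the size of $\mathcal J$ by the *dimension*
$$d_q(\mathcal J):=\Big(\mathbb E\max_{J\in\mathcal J}Q_nW_J^q\Big)^{1/q},\qquad W_J:=\sum_{k\in J}\psi_k^2.$$
The main case is $\mathcal J_N:=\{J:|J|\le N\}$. By Minkowski's inequality,
$$d_q(\mathcal J_N)\le L_q^2N,\qquad\text{where }L_q:=\Big(\mathbb E\max_kQ_n|\psi_k|^{2q}\Big)^{1/(2q)}.\tag{5}$$

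Fix $0<\delta\le\frac12$, write $\bar\sigma:=\sigma\vee K$, and let $c_0$ be a sufficiently large universal constant. Our estimation error is
$$U_q(d):=\delta\Big(\frac{c_0\bar\sigma^2\,q\,d\,\log(2m)\log^2n}{\delta^2\rho^2n}\Big)^{\frac{\kappa}{2\kappa-2+1/q}}.$$
The letter $c$ denotes universal constants that may change from line to line.

**Theorem 2.1.** *Assume Conditions A and B. Let $1\le q<\infty$ and $d\ge d_q(\mathcal J)$. With probability at least $1-n^{-2}$,*
$$\mathcal E(\hat f_{\mathcal J})\le(1+\delta)\min_{f\in\mathcal F_{\mathcal J}}\mathcal E(f)+U_q(d)+\frac{cK\log n}{n}.$$

To choose $N$, suppose that a second, independent sample of size $n$ is available. This amounts to halving the data. Given a finite list $\mathcal L\subset\mathcal F$ computed from the first sample, its *validated member* is the one with the smallest hinge loss on the second sample. The price of validation is
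$$U_0:=\delta\Big(\frac{c_0\bar\sigma^2\log n}{\delta^2n}\Big)^{\frac{\kappa}{2\kappa-1}},$$
which has the order of the estimation error in (3) for a single coefficient.

**Theorem 2.2.** *Assume Conditions A and B. Let $\tilde f$ be the validated member of the list formed by $\hat f^{\,\ell_1}$ and the $\hat f_{\mathcal J_N}$, $0\le N\le m\wedge n$. With probability at least $1-3n^{-2}$,*
$$\mathcal E(\tilde f)\le(1+\delta)^2\inf_{f_\alpha\in\mathcal F}\Big\{\mathcal E(f_\alpha)+\inf_{1\le q<\infty}U_q\big(L_q^2N(\alpha)\big)\Big\}+U_0.\tag{6}$$
*If (2) holds, then also $\mathcal E(\tilde f)\le(1+\delta)\epsilon_n+U_0$ with probability $1-O(n^{-2})$.*

The estimator $\tilde f$ does not use $\kappa$, $\sigma$, $\rho$, $\nu$ or $q$. By the last assertion, it keeps the rate (3), including the logarithm. By (6), it has a strictly larger exponent as soon as $L_q$ is bounded for some $q>1$. Inequality (6) does not require (2).

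### 2.2. Bounded base functions

**Corollary 2.1.** *Suppose that $\|\psi_k\|_\infty\le L$ for all $k$, and put*
$$x_N:=\frac{ec_0\bar\sigma^2L^2N\log(2m)\log^3n}{\delta^2\rho^2n}.$$
*If $\kappa>1$, then $\inf_qU_q(L_q^2N)\le\delta x_N^{\kappa/(2\kappa-2)}+1/n$. If $\kappa=1$ and $x_N\le1$, then $\inf_qU_q(L_q^2N)\le1/n$.*

*Proof.* Take $q=\log n$. Then $U_q(L^2N)=\delta y^\kappa$, where $y^{2\kappa-2+1/q}=x_N/e$. If $y\le1/n$, both claims hold. If $y>1/n$, then $y^{1/q}>1/e$, and so $y^{2\kappa-2}<x_N$. This proves the first claim, and it is impossible when $\kappa=1$ and $x_N\le1$. □

### 2.3. Recentring the ℓ₁ penalty

Computing $\hat f_{\mathcal J_N}$ is a combinatorial problem. To stay within convex programming, we keep the ℓ₁ penalty but move its centre:
$$\hat f[\bar\alpha]:=\arg\min_{f_\alpha\in\mathcal F}\{R_n(f_\alpha)+\lambda\|\alpha-\bar\alpha\|_1\}.\tag{7}$$
We use the noise condition of Tsybakov (2004), from which Condition A is usually derived.

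**Condition AA.** *For some $C\ge1$ and $\kappa>1$, $Q(|2\eta-1|\le z)\le(Cz)^{1/(\kappa-1)}$ for all $z>0$.*

Define
$$\beta:=\min\Big\{1,\frac{2\kappa-1}{4\kappa-4}\Big\}.$$
For every $\kappa>1$ we have $\beta>\kappa/(2\kappa-1)$.

**Theorem 2.3.** *Let $\mathcal F$ be convex, $K=1$, and $\|\psi_k\|_\infty\le1$ for all $k$. Assume Condition AA, and Condition B with $\nu=Q$. Section 5.3 constructs a randomized list $\mathcal L$ of estimators of the form (7), by solving $O(\log^5n)$ convex programs and without using $C$, $\kappa$ or $\rho$. For each $f_\alpha\in\mathcal F$ with $\alpha\ne0$, with probability at least $1-2n^{-2}$,*
$$\min_{f\in\mathcal L}\mathcal E(f)\le\mathcal E(f_\alpha)+C'\Big\{\big(y\,\mathcal E(f_\alpha)^{1/\kappa}\big)^{1/2}+y^{\beta}\Big\},\qquad y:=\frac{N(\alpha)\log(mn)\log^6n}{\rho^2n},\tag{8}$$
*where $C'$ depends only on $C$ and $\kappa$. With probability at least $1-4n^{-2}$, the validated member of $\mathcal L$ has excess risk at most $1+\delta$ times this bound, plus $U_0$ with $\sigma=3C^{1/\kappa}$.*

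Minimizing (3) over $\delta$ gives a bound of the form (8), with fewer logarithms and with $\kappa/(2\kappa-1)$ in place of $\beta$. Theorem 2.3 therefore improves the rate when the approximation error is small. If $\mathcal F$ is given by linear inequalities, so that (1) is a linear program, then all our programs are linear programs of polynomial size.

The exponent $\beta$ is smaller than the minimax exponent $\kappa/(2\kappa-2)$. We do not settle whether the latter can be reached in polynomial time, and we have not optimized the logarithmic factors.

## 3. On Conditions A and B and the dimension

### 3.1. On Condition A

If $\|f\|_\infty\le1$, the hinge loss is linear in $f$, and
$$\mathcal E(f)=\int(2\eta-1)(f^*-f)\,dQ=\int|2\eta-1|\,|f-f^*|\,dQ.\tag{9}$$
Condition AA then gives $\|f-f^*\|_{1,Q}\le\mathcal E(f)/z+2(Cz)^{1/(\kappa-1)}$. Choosing $Cz=(C\mathcal E(f))^{1-1/\kappa}$ yields Condition A with $\nu=Q$ and $\sigma=3C^{1/\kappa}$.

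For general $\nu$, Condition A says nothing about $\|f-f^*\|_{1,Q}$. It does control the loss, which is all we need. Define the pseudometric
$$\Delta(f,f'):=\|f-f'\|_{1,\nu}\vee P|l_f-l_{f'}|.$$

**Lemma 3.1.** *Under Condition A, $\Delta(f,f^*)\le6\bar\sigma\,\mathcal E(f)^{1/\kappa}$ for all $f\in\mathcal F$.*

*Proof.* Let $g:=l_f-l_{f^*}$. If $y=f^*(x)$, then $g(x,y)\ge0$. The other label has conditional probability $\eta\wedge(1-\eta)\le2\eta(1-\eta)$, and $|g|\le|f-f^*|$. Hence
$$P|g|=Pg+2Pg_-\le\mathcal E(f)+4\|f-f^*\|_{1,\nu}.$$
Since $\mathcal E(f)\le2K$, we have $\mathcal E(f)\le2K\mathcal E(f)^{1/\kappa}$. Now apply Condition A. □

### 3.2. On Condition B

The proof of Theorem 2.1 uses Condition B only for vectors supported in the union of two members of $\mathcal J$. For $\mathcal J_N$, one may therefore take $\rho^2$ to be the smallest $2N$-sparse eigenvalue of the Gram matrix. Overcomplete systems are then allowed.

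### 3.3. On the dimension

**Lemma 3.2.** *We have*
$$L_q^{2q}\le2\max_k\|\psi_k\|_{2q,Q}^{2q}+\frac{\log m}{n}\max_k\|\psi_k\|_\infty^{2q}.$$

*Proof.* Let $b:=\max_k\|\psi_k\|_\infty^{2q}$, assumed finite. Since $e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\exp(nQ_n|\psi_k|^{2q}/b)\le\exp(2nQ|\psi_k|^{2q}/b).$$
Sum over $k$ and apply Jensen's inequality. □

Thus (2) gives $L_1^2\le2C_Q^2+D$, and corresponds to the case $q=1$.

One also has $L_q\le m^{1/(2q)}\max_k\|\psi_k\|_{2q,Q}$. If the $\psi_k(X)$ are individually sub-Gaussian with a common constant, the choice $q=\log(mn)$ gives $L_q^2=O(q)$. The proof of Corollary 2.1 then again yields the exponent $\kappa/(2\kappa-2)$.

For localized systems, $d_q(\mathcal J)$ can be far below the bound (5). For instance, the first $N=2^j$ Haar functions on $[0,1]$ have $W_J\equiv N$.

## 4. An example: Walsh functions

Let $\mathcal X=\{0,1\}^j$ and $N=2^j$. The Walsh functions are $\chi_k(x):=(-1)^{k\cdot x}$, $k\in\{0,1\}^j$. For a law $Q$ with full support, put
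$$\psi_k(x):=\chi_k(x)/\sqrt{NQ(\{x\})}.\tag{10}$$
This is an orthonormal basis of $L_2(Q)$, so Condition B holds with $\nu=Q$ and $\rho=1$. Let $\mathcal F$ consist of all functions bounded by one. Then $f^*\in\mathcal F_{\mathcal J_N}$, and there is no approximation error.

We first show that every exponent in (4) is optimal.

**Theorem 4.1.** *Let $\kappa\ge1$ and $1\le q\le\infty$, with $2\kappa-2+1/q>0$. Let $N\le n$, put $\epsilon:=(N/n)^{1/(2\kappa-2+1/q)}$, and suppose that $n\epsilon^{2\kappa-1}\ge2$. There is a law $Q$ for which the system (10) has $L_q^2\le3$ (and $|\psi_k|\equiv1$ if $q=\infty$), and for which every estimator $\hat f$ satisfies*
$$\sup_\eta\mathbb E\,\mathcal E(\hat f)\ge\frac1{40}\Big(\frac Nn\Big)^{\frac{\kappa}{2\kappa-2+1/q}}.$$
*The supremum is over those $\eta$ for which Condition A holds with $\nu=Q$ and $\sigma=4$.*

The restriction $n\epsilon^{2\kappa-1}\ge2$ excludes only rates smaller than the validation term $U_0$. For $q=1$ and $N\ge\log n$, the system in the proof satisfies (2). So the exponent in (3) cannot be improved under (2) alone.

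Next we show that a change of estimator is needed, even for bounded orthonormal systems.

**Theorem 4.2.** *Let $Q$ be uniform, $\kappa\ge1$ and $\lambda\ge32/\sqrt n$. Let $N$ be a power of $4$ with $256\lambda^{-1/\kappa}\le N\le\lambda^{-2}$. There is an $\eta$ satisfying Condition A with $\nu=Q$ and $\sigma=4$, and Condition AA with $C=2$ if $\kappa>1$, such that with probability at least $\frac12$,*
$$\mathcal E(\hat f^{\,\ell_1})\ge4^{-\kappa-6}(\lambda^2N)^{\kappa/(2\kappa-1)}.$$

The tuning of Tarigan and van de Geer (2006) is non-random here and exceeds $32/\sqrt n$. As an illustration, take $\kappa=\frac32$ and $N\asymp\sqrt n$, and ignore logarithms. Their estimator then has excess risk of order $n^{-3/8}$. Theorem 2.3 gives $n^{-1/2}$, and Theorem 2.2 gives $n^{-3/4}$.

**Remark 4.1.** The gain in Theorem 2.2 persists when there is approximation error. Take the boundary fragments of Tarigan and van de Geer (2006: Section 4), with Hölder exponent $1/r$, $r\ge1$. Use tensor Walsh functions on $[0,1]^2$ of resolution about $1/n$, and $K=1$. By their Lemma 4.1, approximating $f^*$ on a dyadic grid of mesh about $t^r\times t$ costs $O(t^\kappa)$ in excess risk. It takes $O(t^{-r-1})$ coefficients. With these approximants, (3) gives $n^{-\kappa/(2\kappa+r)}$, whereas (6) gives $n^{-\kappa/(2\kappa-1+r)}$, up to logarithms.

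## 5. Proof of Theorems 2.1, 2.2 and 2.3

We leave measurability questions aside. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, and write $P_n\varepsilon g:=n^{-1}\sum_i\varepsilon_ig(X_i,Y_i)$. For a class of functions with $|g|\le b$ and $Pg^2\le v$, put $S:=\mathbb E\sup_g|P_n\varepsilon g|$. Symmetrization and contraction (Ledoux and Talagrand 1991) give
$$\mathbb E\sup_g|(P_n-P)g|\le2S,\qquad\mathbb E\sup_g\big|(P_n-P)|g|\big|\le4S.\tag{11}$$
By Massart (2000), $Z:=\sup_g|(P_n-P)g|$ satisfies
$$\mathbb P\big(Z>2\mathbb EZ+c\sqrt{vz/n}+cbz/n\big)\le e^{-z},\qquad z>0.\tag{12}$$
For $M$ fixed functions, Hoeffding's lemma gives
$$\mathbb E_\varepsilon\max_{i\le M}|P_n\varepsilon g_i|\le\max_i\|g_i\|_{2,P_n}\sqrt{2\log(2M)/n}.\tag{13}$$
Finally, for $a,x\ge0$, $\delta>0$ and $0<\gamma<1$,
$$ax^\gamma\le\delta x+\delta(a/\delta)^{1/(1-\gamma)}.\tag{14}$$
Indeed, $ax^\gamma>\delta x$ forces $x<(a/\delta)^{1/(1-\gamma)}$.

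### 5.1. Proof of Theorem 2.1

We may assume $0<d<\infty$. Let $p:=2q$ and $\theta:=1/p$, and let $p'$ be the conjugate exponent, so that $1/p'=1-\theta$.

The first lemma is a variant of Maurey's method. Coordinates are sampled roughly in proportion to their squares, and a median of means is taken. This estimator of an inner product appears, for example, in Tang (2019).

**Lemma 5.1.** *For $t>0$ and $M\in\mathbb N$, there is a set $\mathcal H$ of at most $(2m)^{6pM}$ functions with the following property. For every finite measure $\mu$, every $J$, and every $u$ supported in $J$ with $\|u\|_2\le t$, some $h\in\mathcal H$ satisfies*
$$\|f_u-h\|_{p,\mu}\le6t\big(\|W_J\|_{q,\mu}/M\big)^{1/2}.$$

*Proof.* For $u_k\neq0$, put
$$a_k:=2\big(\lceil t/|u_k|\rceil\wedge m\big),\qquad\pi_k:=|u_k|/(ta_k).$$
Then $\pi_k\le u_k^2/(2t^2)+1/(2m)$, so $\sum_k\pi_k\le1$. Also $a_k|u_k|\le4t$.

Let the random function $Z$ equal $\operatorname{sign}(u_k)ta_k\psi_k$ with probability $\pi_k$, and $0$ with the remaining probability. Then
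$$\mathbb EZ(x)=f_u(x),\qquad\mathbb EZ(x)^2\le4t^2W_J(x).$$
The values of $Z$ lie in a set of at most $2m^2+1\le(2m)^2$ functions that does not depend on $u$ or $J$.

Let $b:=\lceil p\rceil$. Let $h$ be the pointwise median of $2b-1\le3p$ independent averages, each of $M$ independent copies of $Z$. Let $\mathcal H$ be the set of all medians that can be formed in this way. It has the stated cardinality.

Fix $x$ and put $v:=4t(W_J(x)/M)^{1/2}$. By Chebyshev's inequality, each average misses $f_u(x)$ by more than $zv$ with probability at most $1/(4z^2)$. If the median misses by this much, so do at least $b$ of the averages. Thus, for $z\ge1$,
$$\mathbb P(|h(x)-f_u(x)|>zv)\le\binom{2b-1}{b}(4z^2)^{-b}\le z^{-2p}.$$
It follows that $\mathbb E|h(x)-f_u(x)|^p\le2v^p$. Integrate with respect to $\mu$, and use $4\cdot2^{1/p}\le6$. □

**Lemma 5.2.** *Let $\mathcal G\subset\mathcal F_{\mathcal J}$ have diameter at most $\omega$ in $L_{p'}(\nu)$. Let $\mu\ge\nu$ be a finite measure with $\max_{J\in\mathcal J}\|W_J\|_{q,\mu}\le H$. There are nested partitions $\mathcal P_0=\{\mathcal G\},\mathcal P_1,\dots$ of $\mathcal G$ such that $\log|\mathcal P_j|\le cp4^j\log(2m)$, and each cell of $\mathcal P_j$ has $L_p(\mu)$ diameter at most*
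$$e_j:=4^{-j}\cdot2H\omega/\rho^2.$$

*Proof.* Let $f_u$ be the difference of two members of $\mathcal G$. Condition B and Hölder's inequality give
$$\rho^2\|u\|_2^2\le\|f_u\|_{2,\nu}^2\le\omega\|f_u\|_{p,\mu}.\tag{15}$$
The support $J$ of $u$ satisfies $\|W_J\|_{q,\mu}\le2H$. Since $f_u^2\le\|u\|_2^2W_J$, we have $\|f_u\|_{p,\mu}^2\le2H\|u\|_2^2$. Together with (15), this gives $\|f_u\|_{p,\mu}\le e_0$.

Now take a cell of $\mathcal P_j$, and fix a member $f_{\alpha'}$ of it. By (15), every $f_\alpha$ in the cell has $\|\alpha-\alpha'\|_2\le t:=(\omega e_j)^{1/2}/\rho$. Apply Lemma 5.1 with $M=48^24^j$, and split the cell according to the function $h$ assigned to $\alpha-\alpha'$. The new cells have diameter at most
$$12t(2H/M)^{1/2}=12(e_0e_j/M)^{1/2}=e_j/4.$$
Each cell is split into at most $(2m)^{6pM}$ parts. Summing the logarithms over the levels gives the cardinality bound. □

With $c_1$ a large universal constant, define
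$$\tau^2:=\frac{c_1qd\log(2m)\log^2n}{\rho^2n},\qquad r_0:=K\big((8\tau)^p\vee n^{-1}\big).$$

**Lemma 5.3.** *Fix $f_0\in\mathcal F_{\mathcal J}$. With probability at least $1-n^{-2}$, all $f\in\mathcal F_{\mathcal J}$ satisfy*
$$|(P_n-P)(l_f-l_{f_0})|\le c\Big\{\tau K^\theta\Delta(f,f_0)^{1-\theta}+r_0+\frac{K\log n}n\Big\}.$$

*Proof.* Fix $r\ge r_0$. Let $\mathcal G:=\{f\in\mathcal F_{\mathcal J}:\Delta(f,f_0)\le r\}$ and $g_f:=l_f-l_{f_0}$. Put
$$S:=\mathbb E\sup_{\mathcal G}|P_n\varepsilon g_f|,\quad\hat r:=\sup_{\mathcal G}P_n|g_f|,\quad\omega:=2K^\theta r^{1-\theta},\quad\hat\omega:=2K^\theta\hat r^{1-\theta}.$$
We have $|g_f-g_{f'}|\le|f-f'|\le2K$, and $\|g\|_{p'}\le\|g\|_\infty^\theta\|g\|_1^{1-\theta}$ for every $g$. Hence $\mathcal G$ has diameter at most $\omega$ in $L_{p'}(\nu)$. Likewise, $\{g_f:f\in\mathcal G\}$ has diameter at most $\omega$ in $L_{p'}(P)$, and at most $\hat\omega$ in $L_{p'}(P_n)$.

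Condition on the sample, and apply Lemma 5.2 with
$$\mu=Q+Q_n,\qquad H=d+\max_{J\in\mathcal J}\|W_J\|_{q,Q_n}.$$
This is allowed because $\|W_J\|_{q,Q}\le d$. Note that $\mathbb EH\le2d$. If $f$ and $f'$ share a cell of $\mathcal P_j$, then
$$P_n(g_f-g_{f'})^2\le\|g_f-g_{f'}\|_{p',P_n}\|f-f'\|_{p,Q_n}\le\hat\omega e_j.$$
Choose a representative in each cell, with $f_0$ for $\mathcal P_0$, and chain up to level $j_0:=\lceil\log_4n\rceil$. By (13), and by the Cauchy–Schwarz inequality for the remainder,
$$\mathbb E_\varepsilon\sup_{\mathcal G}|P_n\varepsilon g_f|\le\sum_{j=1}^{j_0}\Big(\frac{2\hat\omega e_{j-1}\log(2|\mathcal P_j|)}n\Big)^{1/2}+(\hat\omega e_{j_0})^{1/2}\le c\log n\Big(\frac{p\log(2m)H\omega\hat\omega}{\rho^2n}\Big)^{1/2}.$$

By (11), $\mathbb E\hat r\le r+4S$. By concavity, both $\omega$ and $\mathbb E\hat\omega$ are then at most $2K^\theta(r+4S)^{1-\theta}$. Take expectations, using $\mathbb E(H\hat\omega)^{1/2}\le(\mathbb EH\,\mathbb E\hat\omega)^{1/2}$. For $c_1$ large enough, we obtain
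$$S\le\tau K^\theta(r+4S)^{1-\theta}\le\tau(K/r)^\theta(r+4S).$$
As $r\ge r_0$, we have $\tau(K/r)^\theta\le\frac18$. Therefore $S\le\tau\omega$.

Lemma 5.2 with $\mu=Q$, $H=d$ and $j=0$ bounds the variances:
$$Pg_f^2\le\|g_f\|_{p',P}\|f-f_0\|_{p,Q}\le2d\omega^2/\rho^2.$$
Now (11) and (12) show that, with probability at least $1-n^{-3}$,
$$\sup_{\mathcal G}|(P_n-P)g_f|\le c(\tau\omega+K\log n/n).$$
Take a union bound over $r=2^ir_0$, $0\le i<n$. The largest of these radii exceeds $2K\ge\Delta(f,f_0)$. So each $f$ is covered by a radius $r\le r_0\vee2\Delta(f,f_0)$. It remains to note that $\tau K^\theta r_0^{1-\theta}\le r_0$. □

We now prove the theorem. Put $s:=\kappa/(\kappa-1+\theta)$. Then $1\le s\le p$, and
$$U_q(d)=\delta\big(\sqrt{c_0/c_1}\,\bar\sigma\tau/\delta\big)^s.$$
If $8\tau>1$ and $c_0$ is large, then $U_q(d)\ge2K$ and there is nothing to prove. So let $8\tau\le1$.

Let $f_0$ minimize $\mathcal E$ over $\mathcal F_{\mathcal J}$, and put $x:=\mathcal E(\hat f_{\mathcal J})\ge\mathcal E(f_0)$. Lemma 3.1 gives $\Delta(\hat f_{\mathcal J},f_0)\le12\bar\sigma x^{1/\kappa}$. Since $R_n(\hat f_{\mathcal J})\le R_n(f_0)$, on the event of Lemma 5.3 we have
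$$x\le\mathcal E(f_0)+c\bar\sigma\tau x^{(1-\theta)/\kappa}+cK(8\tau)^p+cK\log n/n.$$
By (14), the second term on the right is at most $\delta x/2+\delta(c\bar\sigma\tau/\delta)^s$. For the third, use
$$K(8\tau)^p\le K(8\tau)^s\le\delta(8\bar\sigma\tau/\delta)^s.$$
Rearrange, noting that $(1-\delta/2)^{-1}\le1+\delta$. Since $s\ge1$, the constants can be absorbed into $c_0$. □

### 5.2. Proof of Theorem 2.2

The next lemma is the familiar adaptivity of hold-out selection to the margin; see Massart (2007: Chapter 8).

**Lemma 5.4.** *Assume Condition A. Let $\tilde f$ be the validated member of a list $\mathcal L\subset\mathcal F$ with $|\mathcal L|\le n^4$. With probability at least $1-2n^{-2}$,*
$$\mathcal E(\tilde f)\le(1+\delta)\min_{f\in\mathcal L}\mathcal E(f)+U_0/2.$$

*Proof.* The exponent in $U_0$ lies in $[\frac12,1]$. Hence, with $z:=\bar\sigma^2\log n/(\delta^2n)$,
$$U_0\ge\sqrt{c_0}\,\delta(z\wedge\sqrt z)\ge\sqrt{c_0}\,K\log n/n.\tag{16}$$
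Condition on $\mathcal L$, and let $P_n'$ be the empirical law of the second sample. For $g=l_f-l_{f^*}$, we have $|g|\le2K$, and Lemma 3.1 gives $Pg^2\le12\bar\sigma^2\mathcal E(f)^{1/\kappa}$. By Bernstein's inequality, with probability at least $1-2n^{-2}$, all $f\in\mathcal L$ satisfy
$$|(P_n'-P)g|\le c\bar\sigma\Big(\frac{\mathcal E(f)^{1/\kappa}\log n}n\Big)^{1/2}+\frac{cK\log n}n\le\frac\delta3\mathcal E(f)+\frac{U_0}6.$$
The last step uses (14) and (16). It follows that
$$(1-\delta/3)\mathcal E(\tilde f)\le(1+\delta/3)\min_{\mathcal L}\mathcal E+U_0/3,$$
which implies the claim. □

Choose a non-random pair $(\alpha,q)$ that attains the infimum in (6) to within $1/n$. Note that $L_q\ge\|\psi_1\|_{2,\nu}\ge\rho$. So if $N(\alpha)>n$, then $U_q(L_q^2N(\alpha))\ge2K$, and (6) is trivial.

Otherwise, apply Theorem 2.1 to $\mathcal J_{N(\alpha)}$, with $d$ given by (5), and then apply Lemma 5.4. By (16), the terms of order $K\log n/n$ total at most $U_0/2$. This proves (6). The last assertion of the theorem follows from (3) and Lemma 5.4. □

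### 5.3. Proof of Theorem 2.3

The notation of this subsection is local. We look for a centre close to the oracle by repeatedly halving an ℓ₁ ball. Within each halving step, we successively set aside the points on which all nearly optimal classifiers agree. This reduces the noise on the points that remain.

Step 2 below is a version of the confidence-rated predictor of Zhang and Chaudhuri (2014). Localized hinge loss minimization was used for halfspaces by Awasthi, Balcan and Long (2017).

Let $T:=\lceil\log_2n\rceil$ and $n_0:=\lfloor n/T^2\rfloor$. We may assume $n_0\ge1$, because (8) is trivial for bounded $n$. With $c_2$ a large universal constant, put
$$\lambda^2:=c_2T\log(mn)/n_0.$$
From the first sample, form $T$ groups, each consisting of $T$ disjoint blocks of size $n_0$. Within a block, functions are identified with their vectors of values, products are coordinatewise, and $\langle\cdot\rangle$ denotes the average.

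**One pass.** The input is a fresh block, a centre $\bar\alpha$ with $f_{\bar\alpha}\in\mathcal F$, and positive numbers $B,a,s$. Put
$$\mathcal C:=\{f_\alpha\in\mathcal F:\|\alpha-\bar\alpha\|_1\le B\},\qquad\pi_j:=2^{-j},\qquad t_j:=a+\lambda B\pi_j^{1/2}.$$
Start from the weight vector $w_0\equiv1$. For $j=0,\dots,T-1$, do the following.

1. Draw a vector $\xi_j$ of independent Bernoulli variables with mean $1/(2T)$, and put $M_j(f):=2T\langle w_j\xi_jYf\rangle$. Let $g_j$ maximize $M_j$ over $\mathcal C$. Put $\hat Y_j:=\operatorname{sign}g_j$ and $\mathcal V_j:=\{f\in\mathcal C:M_j(f)\ge M_j(g_j)-t_j\}$.
2. Among the vectors $v$ with $0\le v\le w_j$ and $\langle w_j-v\rangle\le\pi_{j+1}$, let $v_j$ minimize $\max_{f\in\mathcal V_j}\langle v(1-\hat Y_jf)\rangle$.
3. Put $w_{j+1}:=(w_j-v_j)(1-\xi_j)$.

The output is the new centre
$$\bar\alpha':=\arg\min_{\alpha:\,f_\alpha\in\mathcal F}\{\Phi(f_\alpha)+\gamma\|\alpha\|_1\},\qquad\Phi(f):=\sum_{j<T}\langle v_j(1-\hat Y_jf)\rangle,\qquad\gamma:=\frac B{32s}.$$
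Note that $\langle w_j\rangle\le\pi_j$, and that $1-\hat Y_jf=|f-\hat Y_j|$ for $f\in\mathcal F$. All these problems are convex. If $\mathcal F$ is a polytope, they are linear programs; in Step 2 one dualizes the inner maximum.

**The list.** For each group, each $s\in\{2^i:0\le i\le T\}$ and each $a\in\{2^{-i}:-1\le i\le2T\}$, make $T$ passes on the successive blocks of the group. Start from $\bar\alpha=0$ and $B=\sqrt s$, and halve $B$ after each pass. The list $\mathcal L$ consists of the estimators (7) for all centres encountered. It has at most $n^4$ members.

Let $\bar\kappa:=\kappa\vee\frac32$, so that $2\beta=1+1/(2\bar\kappa-2)$. The constants $C_1,C_2,\dots$ depend only on $C$ and $\kappa$.

**Lemma 5.5.** *Let $f_{\alpha^*}\in\mathcal F$. Suppose that $s\ge1\vee(N(\alpha^*)/\rho^2)$, $a\ge2\wedge8T\mathcal E(f_{\alpha^*})$ and $\tau:=\lambda\sqrt s\le1$. With $C_1$ large enough, put*
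$$\epsilon_*:=C_1T^2\big(a^{1/\kappa}+\tau^{1/(\bar\kappa-1)}\big).$$
*If $\|\bar\alpha-\alpha^*\|_1\le B$ and $\epsilon:=B^2/s\ge\epsilon_*$, then $\|\bar\alpha'-\alpha^*\|_1\le B/2$ with probability at least $1-1/(4T)$.*

*Proof.* Write $\bar\eta:=2\eta-1$, $h_j:=(\pi_j/4)^{\kappa-1}/C$ and $\zeta:=\prod_{j<T}(1-\xi_j)$. Call $j$ *large* if $\pi_j\ge\lambda^2$. Consider the following events.

- (a) $\langle|\bar\eta||f_{\alpha^*}-f^*|\rangle\le a$.
- (b) $|M_j(\psi_k)-\langle w_j\bar\eta\psi_k\rangle|\le\lambda\pi_j^{1/2}/2$ for all $k$ and all large $j$.
- (c) $\langle1\{|\bar\eta|\le h_j\}\rangle\le\pi_{j+1}$ for all large $j$.
- (d) $\frac12\|f_u\|_{1,Q}\le\langle\zeta|f_u|\rangle+\lambda\|u\|_1$ for all $u\in\mathbb R^m$.

Event (a) is certain if $a\ge2$. Otherwise, by (9) and Markov's inequality, it fails with probability at most $1/(8T)$.

For (b), condition on all features in the block, on $\xi_0,\dots,\xi_{j-1}$, and on the labels selected by these vectors. Then $w_j$ is fixed, and it vanishes wherever a label has been revealed. The $n_0$ terms averaged in $M_j(\psi_k)$ are therefore independent, with means $w_j\bar\eta\psi_k$. They are bounded by $2T$, and their average variance is at most $2T\pi_j$. So Bernstein's inequality applies.

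For (c), use Bernstein's inequality and $Q(|\bar\eta|\le h_j)\le\pi_j/4$.

For (d), the entries of $\zeta$ are independent Bernoulli variables with mean at least $\frac12$, independent of the data. By homogeneity, take $\|u\|_1\le1$. By (11) and (13), the expected supremum of the centred process $\langle\zeta|f_u|\rangle$ is at most $4\sqrt{2\log(2m)/n_0}$. Now apply (12).

For $c_2$ large enough, (b)–(d) together fail with probability at most $1/(8T)$. Assume from now on that (a)–(d) hold.

We first bound $\Phi(f_{\alpha^*})$. Let $j$ be large, and for $|f|\le1$ put
$$\mathcal E_j(f):=\langle w_j\bar\eta(f^*-f)\rangle=\langle w_j|\bar\eta||f-f^*|\rangle.$$
By (b), all $f,f'\in\mathcal C$ satisfy
$$\big|M_j(f)-M_j(f')+\mathcal E_j(f)-\mathcal E_j(f')\big|\le\lambda B\pi_j^{1/2}.$$
By (a), $\mathcal E_j(f_{\alpha^*})\le a$. It follows that $f_{\alpha^*}\in\mathcal V_j$, and that $\mathcal E_j\le2t_j$ on $\mathcal V_j$. Since $|\hat Y_j-f^*|\le2|g_j-f^*|$, we get
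$$\langle w_j|\bar\eta||f-\hat Y_j|\rangle\le6t_j\qquad\text{for all }f\in\mathcal V_j.$$
By (c), the vector $v=w_j1\{|\bar\eta|>h_j\}$ is admissible in Step 2. Hence the $j$th term of $\Phi(f_{\alpha^*})$ is at most $6t_j/h_j$. For every $j$, large or not, this term is also at most $2\pi_j$.

For $0<\pi\le1$, we have
$$\pi\wedge a\pi^{1-\kappa}\le a^{1/\kappa},\qquad\pi\wedge\lambda B\pi^{3/2-\kappa}\le\pi\wedge\lambda B\pi^{3/2-\bar\kappa}\le(\lambda B)^{2/(2\bar\kappa-1)}.$$
Moreover, $(\lambda B)^2=\tau^2\epsilon$ and $1/n\le\lambda^2\le\tau^2$. Therefore
$$\phi:=\Phi(f_{\alpha^*})+1/n\le C_2T\big\{a^{1/\kappa}+(\tau^2\epsilon)^{1/(2\bar\kappa-1)}+\tau^2\big\}.$$
Because $\epsilon\ge\epsilon_*$ and $\tau^2\le\tau^{1/(\bar\kappa-1)}$, the first and third terms in braces are at most $\epsilon/(C_1T^2)$. The second is at most
$$\epsilon\,(C_1T^2)^{-(2\bar\kappa-2)/(2\bar\kappa-1)}\le\epsilon/(\sqrt{C_1}\,T).$$
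For $C_1$ large enough, we conclude that $\phi\le\epsilon/512$ and $\sqrt\epsilon\ge64\tau$. The latter says that $\gamma\ge2\lambda$.

Now let $u:=\bar\alpha'-\alpha^*$, and let $J$ be the support of $\alpha^*$. Where $\zeta=1$, we have $\sum_jv_j+w_T=1$. As $\langle w_T\rangle\le1/n$ and $|f_u|\le2$, the definition of $\bar\alpha'$ gives
$$\langle\zeta|f_u|\rangle\le\Phi(f_{\alpha^*})+\Phi(f_{\bar\alpha'})+2/n\le2\phi+\gamma\big(2\|u_J\|_1-\|u\|_1\big).$$
By Condition B, $\|u_J\|_1^2\le s\|f_u\|_{2,Q}^2\le2s\|f_u\|_{1,Q}$. Combining these bounds with (d),
$$\tfrac12\|f_u\|_{1,Q}+\tfrac\gamma2\|u\|_1\le2\phi+2\gamma(2s\|f_u\|_{1,Q})^{1/2}\le2\phi+\tfrac12\|f_u\|_{1,Q}+4\gamma^2s.$$
Thus $\|u\|_1\le4\phi/\gamma+8\gamma s\le B/4+B/4$. □

We now prove the theorem, writing $\alpha^*$ for the vector in its statement. Since $\mathcal E\le2$, we may assume that $y$ is below a small universal constant. Then $1\le N(\alpha^*)/\rho^2\le n$.

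Take the smallest grid values $s$ and $a$ that satisfy the lower bounds of Lemma 5.5. Then
$$T^3\tau^2\le cy\le1,\qquad a\le16T\mathcal E(f_{\alpha^*})+n^{-2}.$$
After $i$ passes, $B^2/s=4^{-i}$. This falls below $\epsilon_*$ for some $i\le T$, because $\epsilon_*\ge\tau^2\ge1/n$. By Lemma 5.5, with probability at least $\frac34$, a given group therefore produces a centre with
$$\|\bar\alpha-\alpha^*\|_1\le\sqrt{s\epsilon_*}.$$
The groups are independent, so at least one succeeds with probability at least $1-4^{-T}\ge1-n^{-2}$.

By Hoeffding's inequality, $\max_k|(P_n-P)(Y\psi_k)|\le\lambda$ with probability at least $1-n^{-2}$. The loss is linear on $\mathcal F$. So on this event $f_{\hat\alpha}:=\hat f[\bar\alpha]$ satisfies
$$R(f_{\hat\alpha})-R(f_{\alpha^*})\le\lambda\big(\|\hat\alpha-\alpha^*\|_1+\|\alpha^*-\bar\alpha\|_1-\|\hat\alpha-\bar\alpha\|_1\big)\le2\lambda\|\alpha^*-\bar\alpha\|_1\le2\tau\sqrt{\epsilon_*}.$$
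Since $\tau^2\ge1/n$ and $\kappa\le4(\bar\kappa-1)$, we have $n^{-2/\kappa}\le\tau^{1/(\bar\kappa-1)}$. Hence
$$\tau\sqrt{\epsilon_*}\le C_3\big\{T^{3/2}\tau\,\mathcal E(f_{\alpha^*})^{1/(2\kappa)}+T\tau^{2\beta}\big\}.$$
As $T^3\tau^2\le cy$ and $\beta\ge\frac12$, this proves (8). The assertion about the validated member follows from Section 3.1 and Lemma 5.4. □

## 6. Proof of the results in Section 4

**Lemma 6.1.** *Let $0<\epsilon\le1$. Suppose that $|2\eta-1|\ge\epsilon^{\kappa-1}/2$ everywhere, and that $|2\eta-1|\ge\frac12$ outside a set $G$ with $Q(G)\le\epsilon$. Then Condition A holds for functions bounded by one, with $\nu=Q$ and $\sigma=4$. If $\kappa>1$, Condition AA holds with $C=2$.*

*Proof.* Let $r:=\|f-f^*\|_{1,Q}\le2$. If $r\le4\epsilon$, then (9) gives $\mathcal E(f)\ge\epsilon^{\kappa-1}r/2\ge(r/4)^\kappa$. Otherwise $G$ contributes at most $2\epsilon\le r/2$ to $r$, and so $\mathcal E(f)\ge r/4\ge(r/4)^\kappa$.

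For Condition AA, note that $Q(|2\eta-1|\le z)$ vanishes for $z<\epsilon^{\kappa-1}/2$, and is at most $\epsilon$ for $z<\frac12$. □

**Proof of Theorem 4.1.** We use Assouad's method. Put
$$h:=\epsilon^{\kappa-1},\qquad w:=\epsilon^{1/q}/N,\qquad M:=\lfloor\epsilon/(2w)\rfloor.$$
Then $nwh^2=1$, and $\epsilon/w=n\epsilon^{2\kappa-1}\ge2$. Hence $1\le M\le N/2$ and $\epsilon/4\le Mw\le\epsilon/2$.

Give mass $w$ to each point of a set $G$ of size $M$. Spread the remaining mass evenly over the other points, each of which receives at least $1/(2N)$. All the $|\psi_k|$ coincide, so for $q<\infty$,
$$L_q^{2q}\le2^q+Mw(Nw)^{-q}\le2^q+\tfrac12\le3^q.$$
For $q=\infty$, $Q$ is uniform and $|\psi_k|\equiv1$.

For $b\in\{-1,1\}^G$, let $2\eta-1$ equal $hb/2$ on $G$ and $\frac12$ elsewhere. Lemma 6.1 applies. If two vectors $b$ differ at a single point, the Kullback–Leibler divergence between the laws of the samples is
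$$nw\,\frac h2\log\frac{2+h}{2-h}\le\frac{\log3}2.$$
By Pinsker's inequality, their total variation distance is below $\frac35$. So, averaged over $b$, the sign of $\hat f$ is wrong at each point of $G$ with probability at least $\frac15$. Each such error adds at least $wh/2$ to the excess risk. The average of $\mathbb E\,\mathcal E(\hat f)$ is therefore at least $Mwh/10\ge\epsilon^\kappa/40$. □

**Proof of Theorem 4.2.** Let $\epsilon$ be the largest integer power of $4$ with $\epsilon^{\kappa-1/2}\le\lambda\sqrt N/32$. Then
$$\tfrac14\big(\lambda^2N/1024\big)^{1/(2\kappa-1)}<\epsilon<1.\tag{17}$$
Put $M:=\epsilon N=4^i$. By (17) and $N\ge256\lambda^{-1/\kappa}$, we have $M\ge16$.

Let $G$ consist of the $M$ points whose coordinates after the first $2i$ vanish. On $G$, put
$$b(x):=(-1)^{x_1x_2+\dots+x_{2i-1}x_{2i}}.$$
The sum $\sum_Gb\chi_k$ factors into $i$ sums, each equal to $\pm2$. Hence $|\sum_Gb\chi_k|=\sqrt M$ for every $k$, and
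$$\sum_{x\in G}b(x)f_\alpha(x)\le\sqrt M\,\|\alpha\|_1.\tag{18}$$
Let $2\eta-1$ equal $\epsilon^{\kappa-1}b$ on $G$ and $1$ elsewhere. Lemma 6.1 applies.

Compare $\hat f^{\,\ell_1}=f_{\hat\alpha}$ with the constant function $1$, whose coefficient vector has ℓ₁ norm one. All labels outside $G$ equal $1$. So (1) implies
$$\lambda(\|\hat\alpha\|_1-1)\le P_n\big(Y(f_{\hat\alpha}-1)\big)\le Z:=2\sum_{x\in G}\big|P_n(Y1\{X=x\})\big|.$$
Bounding each term by its absolute mean plus its standard deviation, we find
$$\mathbb EZ\le2\epsilon^\kappa+2M/\sqrt{Nn}\le\lambda\sqrt M/8.$$
Here we used the definition of $\epsilon$ and $\lambda\ge32/\sqrt n$.

By Markov's inequality, with probability at least $\frac12$ we have $\|\hat\alpha\|_1\le1+\sqrt M/4\le\sqrt M/2$. On this event, (9) and (18) give
$$\mathcal E(\hat f^{\,\ell_1})\ge\frac{\epsilon^{\kappa-1}}N\sum_{x\in G}\big(1-b(x)f_{\hat\alpha}(x)\big)\ge\frac{\epsilon^\kappa}2.$$
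The result now follows from (17). □
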